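# Minimax Properties of Moment-Based Approximations to the Log-Optimal Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who knows only the first $k$ moments of the asset returns cannot, in general, find the log-optimal portfolio. This work determines how much a long-only investor must lose in the worst case, taken over all numbers of assets and all return distributions of a given class. If the returns lie in a given compact interval, the minimax loss is identified exactly for every $k$ and every continuous concave utility function. For $k=2$ it is attained by maximizing the expectation of one fixed concave quadratic function. If every market contains a riskless asset, it is attained by mixing that asset with a mean-variance frontier portfolio. For logarithmic utility, fixed $k\ge2$, and returns between $-\varepsilon$ and $\varepsilon$, the minimax loss is asymptotic to $2(\varepsilon/2)^{2k}$ as $\varepsilon\to0$. If, instead, there is a riskless asset and only the $p$th absolute moments of the returns are bounded by $\gamma$, where $2\le p\le4$, it is asymptotic to $(1-1/p)\gamma\log(1/\gamma)$ as $\gamma\to0$. In that case mean-variance optimization with a cash reserve is asymptotically minimax for every fixed $k\ge2$.

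**Keywords:** Best constant re-balanced portfolio, higher moments, log-optimal portfolio, mean-variance optimization, minimax regret.

**JEL Subject Classification:** C44, D81, G11

## 1. Motivation

The log-optimal portfolio (LOP) depends on the entire joint distribution of the asset returns, but it is often computed from means and covariances alone. Frahm (2020) uses the mean-variance optimal portfolio (MVOP) as a substitute for the LOP, and the mean-variance estimator (MVE) as a substitute for the best constant re-balanced portfolio (BCRP). His simulations, which use normally distributed daily returns, show almost no difference between the two estimators. Yet his theorems relate the MVE only to the MVOP. They leave open how much growth the substitution can cost, and whether the same moments could be put to better use.

These questions go back to the early days of portfolio theory. Markowitz (1959) defends mean-variance analysis as an approximation to expected utility maximization. Levy and Markowitz (1979) and Kroll et al. (1984) support this view with historical data, whereas Hakansson (1971) shows that the LOP can be far from mean-variance efficient. See Markowitz (2014) for a survey. The classic theoretical result is due to Samuelson (1970), who shrinks the risk of a fixed market and shows that each further moment improves the order of approximation of the optimal weights. Such an expansion is not uniform in the market, and it does not say what other uses of the moments could achieve.

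Here, *every* function of the first $k$ moments is admitted as a portfolio rule. A rule is judged by its largest loss against an investor who knows the distribution, which is the regret criterion of Savage (1951). Short sales are excluded, and the worst case is taken over all numbers of assets. The following results are obtained:

(i) For returns in a compact interval and any continuous concave utility function, the minimax loss equals the value of an extremal problem in which the number of assets does not appear (Theorem 1).

(ii) In that setting, a fixed concave quadratic utility function is exactly minimax among all rules based on means and covariances (Theorem 2). If a riskless asset is always present, a minimax rule holds cash and one frontier portfolio (Theorem 3). Neither normality nor small risk is required.

(iii) For logarithmic utility and price relatives in $[a,b]$ with $a>0$, the minimax loss is asymptotic to $2\varrho^{2k}$ as $k\to\infty$, where $\varrho=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ (Theorem 4).

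(iv) For $k\ge2$, a smooth increasing utility function with negative second derivative, and returns of size $\varepsilon\to0$, the exact coefficient of $\varepsilon^{2k}$ in the minimax loss is found (Theorem 5). For logarithmic utility and $k=2$, the MVOP attains it.

(v) For logarithmic utility, a riskless asset, and only a bound $\gamma\to0$ on the absolute moments of some order $p\in[2,4]$, the MVOP with a cash reserve is asymptotically minimax among rules that use any fixed number $k\ge2$ of moments (Theorem 6).

The closest earlier justification of mean-variance analysis by a worst-case argument appears to be that of Popescu (2007), who maximizes the lowest expected utility compatible with given means and covariances. Rujeerapaiboon et al. (2016) take a related approach to growth. These criteria concern the level of performance rather than the loss against the optimal portfolio. Minimax regret under moment information is studied by Perakis and Roels (2008) for the newsvendor problem. I am not aware of an earlier solution for portfolio choice.

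Several ideas in the proofs come from elsewhere. Hiding a good solution in a symmetric instance is the device of Vondrák (2013) in submodular optimization. Obtaining a tight worst-case bound from an equilibrium condition and one auxiliary inequality is familiar from Roughgarden (2015). The duality between moment matching and Chebyshev approximation is used, e.g., by Wu and Yang (2019). Lemma 3 is an instance of the relative-entropy bound of Barron and Cover (1988). See Sharma (2026) for related identities in continuous time.

Section 2 sets up the problem and Section 3 solves it for general $k$. Section 4 treats $k=2$, Section 5 evaluates the minimax loss, and Section 6 returns to the MVE and the BCRP. Section 7 concludes. One auxiliary lemma is proved in the appendix.

## 2. Basic Assumptions and Notation

Let $X=(X_1,\dots,X_N)$ be the vector of discounted price relatives for one period, so that $X_i-1$ is the return on Asset $i$. A portfolio is an element of the simplex $\mathcal S=\{w\ge\mathbf 0:\mathbf 1'w=1\}$, whose dimension is that of the market at hand. The symbol $\delta_x$ denotes the point mass at $x$. Except in Section 5.3, two assumptions are made:

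**A1.** The utility function $u$ is continuous and concave on $I=[a,b]$, where $a<b$. If $u=\log$, then $a>0$.

**A2.** The function $\psi$ is continuous and convex on $I$, and it is negative somewhere.

A random variable $Y$ is called *feasible* if it takes values in $I$ and $\mathbf E\psi(Y)\le0$. A *market* is a random vector with finitely many feasible components, whose dependence is arbitrary. By convexity, $w'X$ is feasible for every $w\in\mathcal S$. The choice $\psi\equiv-1$ restricts only the range of the returns, whereas $\psi(x)=(x-1)^2-\sigma^2$ adds a volatility bound.

The *loss* of the portfolio $w$ in the market $X$ is
$$
L(w,X):=\sup_{v\in\mathcal S}\mathbf Eu(v'X)-\mathbf Eu(w'X).
$$
For $u=\log$, this is the growth rate given up by holding $w$ instead of the LOP.

**Definition 1.** *A $k$-moment rule $\rho$ assigns to each market a portfolio $\rho(X)$ that depends only on the number of assets and on the mixed moments of $X$ of order at most $k$. The minimax loss is*
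$$
\Lambda_k:=\inf_\rho\,\sup_X\,L(\rho(X),X).
$$
*If the constant 1 is feasible, $\Lambda_k^0$ is defined in the same way, but with the supremum restricted to markets that contain a riskless asset $X_0=1$.*

Clearly, $\Lambda_k^0\le\Lambda_k$. Since $u$ is concave, randomized rules offer no advantage. We write $Y^\theta:=\theta+(1-\theta)Y$ for the result of moving a fraction $\theta\in[0,1]$ of the position $Y$ into cash.

For a polynomial $q$ with antiderivative $Q$, a *$q$-portfolio* is any maximizer of $\mathbf EQ(w'X)$ over $\mathcal S$. If $q$ has degree less than $k$, selecting a $q$-portfolio defines a $k$-moment rule. The price relative $Y$ of a $q$-portfolio satisfies the first-order condition
$$
\mathbf E\big[q(Y)(v'X-Y)\big]\le0,\qquad v\in\mathcal S. \tag{1}
$$
The MVOP of Frahm (2020) maximizes $\mathbf E(r-r^2/2)$, where $r=w'X-1$. Thus it is the $q$-portfolio for $q(y)=2-y$.

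Two standard facts are used repeatedly.

- *Minimax Theorem* (Sion, 1958). Let $\mathcal A$ and $\mathcal B$ be convex subsets of topological vector spaces, with $\mathcal A$ compact. If $f$ is continuous and concave in its first argument and continuous and convex in its second, then $\max_{\mathcal A}\inf_{\mathcal B}f=\inf_{\mathcal B}\max_{\mathcal A}f$.
- *Equilibrium Principle.* If $\mathcal K\subset\mathbb R^d$ is nonempty, compact, and convex and $F:\mathcal K\to\mathbb R^d$ is continuous, then some $x\in\mathcal K$ satisfies $F(x)'(y-x)\le0$ for all $y\in\mathcal K$. This is Brouwer's theorem, applied to the projection of $x+F(x)$ onto $\mathcal K$.

## 3. The Minimax Loss

The least favorable markets turn out to consist of one superior asset that is hidden among many others. We describe the superior asset by a random variable $Z$ and the cross section of the others by a random probability measure $\nu$.

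Let $m_j=m_j(\nu):=\int x^j\,\nu(dx)$. Define $\Phi(z,\nu)$ as the vector with components
$$
(z^j-m_j)\,m_{j_1}\cdots m_{j_l},
$$
where $j\ge1$, $l\ge0$, $j_1\ge\dots\ge j_l\ge1$, and $j+j_1+\dots+j_l\le k$. For $k=2$ the components are $z-m_1$, $(z-m_1)m_1$, and $z^2-m_2$.

**Definition 2.** *A configuration on $I$ is a random pair $(Z,\nu)$, where $Z\in I$ and $\nu$ is a probability measure on $I$. It is feasible if $\mathbf E\psi(Z)\le0$ and $\mathbf E\int\psi\,d\nu\le0$. It is balanced if $\mathbf E\Phi(Z,\nu)=\mathbf 0$. Its gap is*
$$
G(Z,\nu):=\mathbf Eu(Z)-\mathbf Eu(m_1(\nu)).
$$

**Lemma 1.** *Let $(Z,\nu)$ be feasible and balanced, and put $Y=m_1(\nu)$. Then $\Lambda_k\ge G(Z,\nu)$. If the constant 1 is feasible, then also*
$$
\Lambda_k^0\ge\mathbf Eu(Z)-\max_{0\le\theta\le1}\mathbf Eu(Y^\theta).
$$

**Proof:** Put $X_1=Z$. Given $(Z,\nu)$, let $X_2,\dots,X_N$ be independent with distribution $\nu$. Then $X$ is a market. For nonnegative integers with $j_1+\dots+j_N\le k$, balance gives
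$$
\mathbf E\big(X_1^{j_1}\cdots X_N^{j_N}\big)=\mathbf E\big(Z^{j_1}m_{j_2}\cdots m_{j_N}\big)=\mathbf E\big(m_{j_1}m_{j_2}\cdots m_{j_N}\big).
$$
This expression is symmetric in the exponents. Hence, a $k$-moment rule selects the same portfolio $w$ in all $N!$ markets that arise by permuting the assets.

The average of the price relatives of $w$ over these markets is $\bar X=\frac1N\sum_iX_i$. By concavity, in at least one of them the expected utility of $w$ is at most $\mathbf Eu(\bar X)$. There, the loss is at least $\mathbf Eu(Z)-\mathbf Eu(\bar X)$.

The differences $X_i-Y$ are pairwise orthogonal in $L^2$, and so $\mathbf E(\bar X-Y)^2\le(b-a)^2/N$. Letting $N\to\infty$ proves the first assertion.

Now add a riskless asset and permute only the other assets. If the rule holds the fraction $\theta$ in cash, the same argument gives a loss of at least $\mathbf Eu(Z)-\mathbf Eu(\bar X^\theta)$. Since $u$ is uniformly continuous, $\mathbf Eu(\bar X^\theta)\to\mathbf Eu(Y^\theta)$ uniformly in $\theta$. Q.E.D.

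The next theorem shows that no other kind of market can force a larger loss.

**Theorem 1.** *For every $k\ge1$,*
$$
\Lambda_k=\max\big\{G(Z,\nu):(Z,\nu)\text{ is feasible and balanced}\big\},
$$
*and some $k$-moment rule attains $\Lambda_k$. If $\psi\equiv-1$, then*
$$
\Lambda_k=\inf_c\,\max_{z,\nu}\,\big\{u(z)-u(m_1(\nu))-c'\Phi(z,\nu)\big\}, \tag{2}
$$
*where $z$ ranges over $I$ and $\nu$ over the probability measures on $I$.*

**Proof:** The distributions of feasible configurations form a convex and weakly compact set, on which $G$ and $\mathbf E\Phi$ are continuous and affine. This set has a balanced element, namely $(x,\delta_x)$ with $\psi(x)\le0$. Thus the maximum in the theorem exists. Call it $G^*$. Lemma 1 yields $\Lambda_k\ge G^*$, and the Minimax Theorem yields
$$
G^*=\inf_c\,\max_{(Z,\nu)\text{ feasible}}\big\{G(Z,\nu)-c'\mathbf E\Phi(Z,\nu)\big\}.
$$
For $\psi\equiv-1$ this is the right-hand side of Eq. 2.

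It remains to construct a rule with loss at most $G^*$. Fix $\tau>0$ and choose $c$ such that
$$
G(Z,\nu)\le G^*+\tau+c'\mathbf E\Phi(Z,\nu) \tag{3}
$$
for every feasible configuration.

Consider any market $X$. For a probability measure $\pi$ on $\mathcal S$, let $\nu_\pi$ be the random image of $\pi$ under the map $v\mapsto v'X$. Let $h(v)=(v^\alpha)_{1\le|\alpha|\le k}$ be the vector of monomials in the portfolio weights, and put $\omega=\int h\,d\pi$. As $\pi$ varies, $\omega$ ranges over the compact convex set $\mathcal K=\operatorname{conv}h(\mathcal S)$. The Multinomial Theorem gives
$$
m_j(\nu_\pi)=\sum_{|\alpha|=j}\binom j\alpha X^\alpha\omega_\alpha,\qquad
(v'X)^j-m_j(\nu_\pi)=\sum_{|\alpha|=j}\binom j\alpha X^\alpha(v^\alpha-\omega_\alpha).
$$
Each component of $\Phi(v'X,\nu_\pi)$ is therefore a polynomial in $X$ of degree at most $k$, and
$$
c'\mathbf E\Phi(v'X,\nu_\pi)=F(\omega)'\big(h(v)-\omega\big).
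$$
Here, $F$ is a polynomial map whose coefficients depend on the market only through its moments of order at most $k$.

By the Equilibrium Principle, these moments suffice to select a measure $\pi$ with
$$
c'\mathbf E\Phi(v'X,\nu_\pi)\le0,\qquad v\in\mathcal S. \tag{4}
$$
Let the rule hold $w=\int v\,\pi(dv)$. For each $v\in\mathcal S$, the configuration $(v'X,\nu_\pi)$ is feasible, because all portfolios have feasible price relatives. Moreover, $m_1(\nu_\pi)=w'X$. From Eqs. 3 and 4 we obtain
$$
\mathbf Eu(v'X)-\mathbf Eu(w'X)\le G^*+\tau .
$$
This holds simultaneously in all markets with the given moments. Finally, for each set of moments, take a cluster point of these portfolios as $\tau\to0$. The resulting rule has loss at most $G^*$. Q.E.D.

The measure $\nu$ enters Eq. 2 only through its first $k$ moments. Hence, Eq. 2 is a finite-dimensional problem whose size depends on $k$ alone.

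## 4. Mean-Variance Rules

The rule constructed above is an equilibrium among portfolios. For $k=2$ it can be replaced by something much simpler. Throughout this section we add the following assumption, which covers both examples given after **A2**:

**B1.** The function $\psi$ is a polynomial of degree at most 2.

A *pair* $(Y,Z)$ consists of two feasible random variables. It is *orthogonal* if
$$
\mathbf E(Z-Y)=\mathbf E\big[Y(Z-Y)\big]=0 .
$$
The distributions of pairs form a convex and weakly compact set. For $y\in I$ and $0\le t\le1$, put $\Delta(y):=(y-a)(b-y)$ and
$$
\nu_t(y):=(1-t)\,\delta_y+t\left(\frac{b-y}{b-a}\,\delta_a+\frac{y-a}{b-a}\,\delta_b\right).
$$
This measure has mean $y$ and second moment $y^2+t\Delta(y)$.

**Lemma 2.** *Let $(Y,Z)$ be a pair with $\mathbf EZ=\mathbf EY$.*

*(i) If $\mathbf E[Y(Z-Y)]\ge0$, there is an orthogonal pair $(Y,\tilde Z)$ with $\mathbf Eu(\tilde Z)\ge\mathbf Eu(Z)$.*

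*(ii) If $(Y,Z)$ is orthogonal, then $\mathbf EZ^2=\mathbf EY^2+t\,\mathbf E\Delta(Y)$ for some $t\in[0,1]$.*

**Proof:** For (i), we may suppose that the inequality is strict, i.e., $\mathbf{Cov}(Y,Z)>\mathbf{Var}(Y)$. Put $\lambda=\mathbf{Var}(Y)/\mathbf{Cov}(Y,Z)\in[0,1)$ and $\tilde Z=\lambda Z+(1-\lambda)\mathbf EZ$. Both orthogonality equations hold. Jensen's inequality gives $\mathbf E\psi(\tilde Z)\le\mathbf E\psi(Z)$ and $\mathbf Eu(\tilde Z)\ge\mathbf Eu(Z)$.

For (ii), note that
$$
0\le\mathbf E(Z-Y)^2=\mathbf EZ^2-\mathbf EY^2=\mathbf E\Delta(Y)-\mathbf E\Delta(Z)\le\mathbf E\Delta(Y).
$$
Q.E.D.

### 4.1. General Markets

**Theorem 2.** *We have*
$$
\Lambda_2=\max\big\{\mathbf Eu(Z)-\mathbf Eu(Y):(Y,Z)\text{ is an orthogonal pair}\big\}.
$$
*There are numbers $\alpha\in\mathbb R$ and $\beta\ge0$, depending only on $u$, $I$, and $\psi$, such that in every market each maximizer of*
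$$
w\mapsto\alpha\,w'\mathbf E(X)-\frac\beta2\,w'\mathbf E(XX')\,w,\qquad w\in\mathcal S,
$$
*has loss at most $\Lambda_2$. If $\psi\equiv-1$, then*
$$
\Lambda_2=\min_{\alpha\in\mathbb R,\ \beta\ge0}\ \max_{y,z\in I}\ \big\{u(z)-u(y)-(\alpha-\beta y)(z-y)\big\}, \tag{5}
$$
*and any minimizer $(\alpha,\beta)$ can be used.*

**Proof:** Let $W$ be the maximum over orthogonal pairs. Given such a pair, choose $t$ by Lemma 2 (ii). The configuration $(Z,\nu_t(Y))$ is balanced. It is feasible, since **B1** implies $\mathbf E\int\psi\,d\nu_t(Y)=\mathbf E\psi(Z)$. Lemma 1 gives $\Lambda_2\ge W$.

For the converse, let $f(x_1,x_2)$ be the supremum of $\mathbf Eu(Z)-\mathbf Eu(Y)$ over all pairs with
$$
\mathbf E(Z-Y)=x_1,\qquad-\mathbf E\big[Y(Z-Y)\big]\le x_2 .
$$
The function $f$ is concave, bounded above, and nondecreasing in $x_2$. By Lemma 2 (i), $f(0,0)=W$.

Choose $y_1\ne y_2$ in an open interval on which $\psi<0$. For small $d>0$, the constant pairs $(y_i,y_i\pm d)$ show that $f$ is finite at the four points $\pm d(1,-y_i)$. Hence, it is finite near the origin and has a supergradient $(\alpha,\beta)$ there. Monotonicity gives $\beta\ge0$. Thus every pair satisfies
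$$
\mathbf Eu(Z)-\mathbf Eu(Y)\le W+\mathbf E\big[(\alpha-\beta Y)(Z-Y)\big]. \tag{6}
$$
A maximizer $w$ of the quadratic objective is a $q$-portfolio for $q(y)=\alpha-\beta y$. Apply Eq. 6 with $Y=w'X$ and $Z=v'X$. By Eq. 1, $L(w,X)\le W$, and so $\Lambda_2=W$.

Finally, let $\psi\equiv-1$. By Eq. 1, the inner maximum in Eq. 5 bounds the loss of the corresponding $q$-portfolio, and so it is at least $\Lambda_2$. Applying Eq. 6 to constant pairs shows that this value is attained. Q.E.D.

Hence, whatever the investor's concave utility function, a convex quadratic program uses means and covariances in a minimax way. In the markets that provide the lower bound, all assets have the same mean, the same variance, and the same pairwise covariance. This is the moment pattern of the simulation design in Frahm (2020, Eq. 3). Under normality it makes the equally weighted portfolio optimal, but without normality it can conceal a superior asset.

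### 4.2. Markets with a Riskless Asset

The guarantee of Theorem 2 applies to markets with a riskless asset. However, if such an asset is always available, a rule might do better by holding extra cash. The next theorem shows that a cash reserve and a choice along the frontier are all that is needed. It can be viewed as a minimax counterpart of the separation theorem of Tobin (1958).

A *frontier portfolio* has the smallest variance among all elements of $\mathcal S$ with the same mean. Write $M(Y):=(\mathbf EY,\mathbf EY^2)$, and let $\mathcal M$ be the compact set of all $M(Y)$ with feasible $Y$. For $M\in\mathcal M$, define
$$
g(M,\theta):=\max\big\{\mathbf Eu(Z)-\mathbf Eu(Y^\theta):(Y,Z)\text{ is an orthogonal pair with }M(Y)=M\big\}.
$$
This function is continuous in $\theta$, because $u$ is uniformly continuous.

**Theorem 3.** *Suppose that the constant 1 is feasible. Then*
$$
\Lambda_2^0=\sup_{M\in\mathcal M}\ \min_{0\le\theta\le1}\ g(M,\theta).
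$$
*This value is attained by a 2-moment rule that always holds a convex combination of the riskless asset and a frontier portfolio.*

**Proof:** Denote the right-hand side by $W^0$ and fix $\tau>0$.

*Lower bound.* Fix $M\in\mathcal M$. By uniform continuity, there are finitely many orthogonal pairs $(Y_j,Z_j)$, $j=1,\dots,J$, with $M(Y_j)=M$ and
$$
\max_j\big\{\mathbf Eu(Z_j)-\mathbf Eu(Y_j^\theta)\big\}\ge g(M,\theta)-\tau,\qquad0\le\theta\le1. \tag{7}
$$
Choose $t_j$ for the $j$th pair by Lemma 2 (ii).

Market $j$ consists of the riskless asset and $J$ groups of $n$ assets. One asset in Group $j$ equals $Z_j$. Given $(Y_j,Z_j)$, the remaining assets are independent, and those in Group $i$ have distribution $\nu_{t_i}(Y_j)$.

Every asset in these groups has mean $M_1$, and the product of any two different ones has mean $M_2$. Since $\mathbf E\Delta(Y_j)$ depends only on $M$, every asset in Group $i$ has second moment $\mathbf EZ_i^2$. By **B1**, all assets are feasible. Moreover, the first two moments depend neither on $j$ nor on the order of the assets within the groups.

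A 2-moment rule therefore selects the same portfolio in all these markets. Let $\theta$ be its cash weight and choose a maximizing $j$ in Eq. 7. Average over the permutations within the groups, as in Lemma 1. The averaged portfolio puts at most $1/n$ on each asset in the groups, and so its price relative is within $(b-a)/\sqrt n$ of $Y_j^\theta$ in $L^2$. Letting $n\to\infty$ gives $\Lambda_2^0\ge\min_\theta g(M,\theta)-\tau$. Hence, $\Lambda_2^0\ge W^0$.

*Upper bound.* For $M\in\mathcal M$, choose $\theta$ with $g(M,\theta)\le W^0$. By Lemma 2 (i), $g(M,\theta)$ does not change if its second orthogonality equation is relaxed to $\mathbf E[Y(Z-Y)]\ge0$. The Minimax Theorem thus provides $\alpha\in\mathbb R$, $\beta\ge0$, and $c\in\mathbb R^2$ such that every pair satisfies
$$
\mathbf Eu(Z)-\mathbf Eu(Y^\theta)\le W^0+\tau+\mathbf E\big[(\alpha-\beta Y)(Z-Y)\big]+c'\big(M(Y)-M\big).
$$
Increase $\beta$ slightly so that it is positive. For all pairs with $M(Y)$ in a sufficiently small neighborhood of $M$, we then have
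$$
\mathbf Eu(Z)-\mathbf Eu(Y^\theta)\le W^0+2\tau+\mathbf E\big[(\alpha-\beta Y)(Z-Y)\big]. \tag{8}
$$
Cover $\mathcal M$ by finitely many such neighborhoods and average their triples $(\theta,\alpha,\beta)$ with a continuous partition of unity. The left-hand side of Eq. 8 is convex in $\theta$ and the right-hand side is affine in $(\alpha,\beta)$. We obtain continuous functions $\theta(\cdot)$, $\alpha(\cdot)$, and $\beta(\cdot)>0$ on $\mathcal M$ such that Eq. 8 holds for *every* pair, provided the three functions are evaluated at $M(Y)$.

Given a market, write $M_w=M(w'X)$ and apply the Equilibrium Principle on $\mathcal S$ to
$$
F(w)=\alpha(M_w)\,\mathbf E(X)-\beta(M_w)\,\mathbf E(XX')\,w .
$$
This uses only the first two moments. The resulting portfolio $w$ satisfies Eq. 1 for $q(y)=\alpha(M_w)-\beta(M_w)y$. With these coefficients held fixed, it maximizes a concave quadratic objective with $\beta>0$, and so it is a frontier portfolio. By Eq. 8, moving the fraction $\theta(M_w)$ into cash gives a loss of at most $W^0+2\tau$.

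Finally, take a cluster point of $(\theta(M_w),w)$ as $\tau\to0$. The minimal variance is a convex and lower semicontinuous function of the mean on a compact interval, and hence it is continuous. Therefore, a limit of frontier portfolios is a frontier portfolio. Q.E.D.

## 5. The Size of the Minimax Loss

Assumption **B1** is no longer imposed.

### 5.1. Bounded Returns

**Lemma 3.** *Let $u=\log$, let $w$ be a $q$-portfolio, and put $Y=w'X$. Suppose that $D:=Yq(Y)$ takes values in $[d_1,d_2]$ with $d_1>0$. Then*
$$
L(w,X)\le\log\mathbf ED-\mathbf E\log D\le\frac18\log^2\frac{d_2}{d_1}.
$$

**Proof:** For $Z=v'X$, Jensen's inequality and Eq. 1 give
$$
\mathbf E\log\frac ZY=\mathbf E\log\big(Zq(Y)\big)-\mathbf E\log D\le\log\mathbf E\big[Zq(Y)\big]-\mathbf E\log D\le\log\mathbf ED-\mathbf E\log D .
$$
By Hoeffding (1963), $\log\mathbf Ee^\xi\le\mathbf E\xi+l^2/8$ whenever $\xi$ takes values in an interval of length $l$. Apply this to $\xi=\log D$. Q.E.D.

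Let $T_k$ be the Chebyshev polynomial of degree $k$. For $\kappa>1$, define
$$
\varrho(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\eta_k(\kappa):=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2\varrho(\kappa)^k}{1+\varrho(\kappa)^{2k}}.
$$

**Theorem 4.** *Let $u=\log$, $\psi\equiv-1$, and $k\ge2$. Put $\kappa=b/a$, $\eta=\eta_k(\kappa)$, and $\tilde\kappa=\kappa(1-\eta)/(1+\eta)$. Then*
$$
\frac12\,\eta_k(\tilde\kappa)^2\le\Lambda_k\le\frac18\log^2\frac{1+\eta}{1-\eta}.
$$
*The lower bound holds already for markets with two assets. For fixed $I$, we have $\Lambda_k\sim2\varrho(\kappa)^{2k}$ as $k\to\infty$.*

**Proof:** The right-hand side of
$$
yq(y)=1-\eta\,T_k\Big(\frac{a+b-2y}{b-a}\Big)
$$
vanishes at $y=0$, and so this equation defines a polynomial $q$ of degree $k-1$. On $I$ we have $1-\eta\le yq(y)\le1+\eta$. Lemma 3 yields the upper bound.

For the lower bound, put $\tilde a=a/(1-\eta)$ and $\tilde b=b/(1+\eta)$. Since $\eta<\eta_1(\kappa)=(\kappa-1)/(\kappa+1)$, we have $\tilde b/\tilde a=\tilde\kappa>1$. Further, $\tilde\eta:=\eta_k(\tilde\kappa)\le\eta$.

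The polynomial $P(y)=T_k\big((\tilde a+\tilde b-2y)/(\tilde b-\tilde a)\big)$ takes the values $(-1)^i$ at points $y_0<\dots<y_k$ of $[\tilde a,\tilde b]$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis polynomials for these points. The sign of $\ell_i(0)$ is $(-1)^i$, and hence $\sum_i|\ell_i(0)|=P(0)=1/\tilde\eta$.

Let $(Y,\xi)$ equal $(y_i,(-1)^i)$ with probability $\tilde\eta|\ell_i(0)|$. Interpolation at 0 shows that
$$
\mathbf E\xi=\tilde\eta,\qquad\mathbf E(\xi Y^j)=0,\quad j=1,\dots,k .
$$
The assets $X_1=Y(1+\tilde\eta\xi)$ and $X_2=Y(1-\tilde\eta\xi)$ take values in $I$. The difference $X_1^iX_2^j-X_1^jX_2^i$ is a constant multiple of $\xi Y^{i+j}$, so exchanging the assets preserves all moments of order at most $k$. By concavity, in one of the two markets a $k$-moment rule loses at least
$$
\mathbf E\log X_1-\mathbf E\log Y=\frac{1+\tilde\eta}2\log(1+\tilde\eta)+\frac{1-\tilde\eta}2\log(1-\tilde\eta)\ge\frac{\tilde\eta^2}2 .
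$$
Finally, $\tilde\kappa-\kappa$ tends to zero exponentially fast in $k$. Thus $\varrho(\tilde\kappa)^k\sim\varrho(\kappa)^k$, and both bounds are asymptotic to $2\varrho(\kappa)^{2k}$. Q.E.D.

For $k=2$, the polynomial $q$ is a positive multiple of $a+b-y$. If $I$ is centered at 1, the rule is exactly the MVOP. Its loss can be bounded in terms of its own return.

**Corollary 1.** *Let $u=\log$, and suppose that the return $r$ on an MVOP $w^\star$ satisfies $|r|\le\varepsilon<1$. Then*
$$
L(w^\star,X)\le\log\mathbf E(1-r^2)-\mathbf E\log(1-r^2)\le\frac{\mathbf Er^4}{2(1-\varepsilon^2)}. \tag{9}
$$

**Proof:** Apply Lemma 3 with $D=1-r^2$. Then use $\log(1-x)\le-x$ and $-\log(1-x)-x\le x^2/(2(1-x))$ for $0\le x<1$. Q.E.D.

The first inequality in Eq. 9 is attained for every distribution of $r$ on $[-\varepsilon,\varepsilon]$ with $\mathbf Er\ge\mathbf Er^2$, provided the other assets are not confined to that range. Indeed, take the price relatives $1$, $1+r$, and $\mathbf E(1-r^2)/(1-r)$. The second asset satisfies Eq. 1 with $q(y)=2-y$, and so it is an MVOP. The third asset beats it by exactly the stated amount.

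### 5.2. Small Returns

The remaining lower bounds start from configurations that are only nearly balanced. The following lemma, which is proved in the appendix, removes the imbalance. Mixing one configuration with another with weight $t$ means using the latter with probability $t$ and the former otherwise.

**Lemma 4.** *Let $J$ be a nondegenerate compact interval. There is a constant $C$, depending only on $k$ and $J$, with the following property. Any configuration $(Z,\nu)$ on any compact interval can be balanced by mixing it with a suitable configuration on $J$ with weight $t\le C\|\mathbf E\Phi(Z,\nu)\|$.*

We now let the size of the returns tend to zero under the following assumptions:

**C1.** The function $u$ is $k+1$ times continuously differentiable near 1, with $u'(1)>0$ and $u''(1)<0$.

**C2.** We have $I=[1-\varepsilon,1+\varepsilon]$ and $\psi(x)=\chi((x-1)/\varepsilon)$, where $\chi$ is a fixed even, continuous, and convex function on $[-1,1]$ with $\chi(0)<0$.

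Put $A:=u^{(k+1)}(1)/k!$, $B:=-u''(1)$, and
$$
H_k:=\max_\pi\,\min_P\int P^2\,d\pi .
$$
Here, $P$ ranges over the monic polynomials of degree $k$ and $\pi$ over the probability measures on $[-1,1]$ with $\int\chi\,d\pi\le0$.

**Theorem 5.** *Let $k\ge2$ and assume **C1** and **C2**. Then*
$$
\lim_{\varepsilon\to0}\frac{\Lambda_k}{\varepsilon^{2k}}=\lim_{\varepsilon\to0}\frac{\Lambda_k^0}{\varepsilon^{2k}}=\frac{A^2H_k}{2B}.
$$

**Proof:** Since $\Lambda_k^0\le\Lambda_k$, it suffices to bound $\Lambda_k$ from above and $\Lambda_k^0$ from below.

*Upper bound.* Fix a monic $P$ of degree $k$. Subtract $A\varepsilon^kP((y-1)/\varepsilon)$ from the Taylor polynomial of $u'$ of degree $k$ at 1, and call the result $q$. The leading terms cancel, so $q$ has degree less than $k$. Uniformly on $I$,
$$
u'(y)-q(y)=A\varepsilon^kP\Big(\frac{y-1}\varepsilon\Big)+o(\varepsilon^k).
$$
With $B_\varepsilon=\min_I(-u'')\to B$, we have
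$$
u(z)-u(y)-q(y)(z-y)\le\big(u'(y)-q(y)\big)(z-y)-\frac{B_\varepsilon}2(z-y)^2\le\frac{(u'(y)-q(y))^2}{2B_\varepsilon}.
$$
Applying this to a $q$-portfolio and using Eq. 1 gives
$$
\limsup_{\varepsilon\to0}\frac{\Lambda_k}{\varepsilon^{2k}}\le\frac{A^2}{2B}\max_\pi\int P^2\,d\pi .
$$
By the Minimax Theorem, the infimum of the last maximum over $P$ is $H_k$.

*Lower bound.* The functional $\pi\mapsto\min_P\int P^2d\pi$ is concave, upper semicontinuous, and invariant under reflection. Hence, it has a symmetric maximizer $\pi$. Let $U\sim\pi$ and let $P$ be a corresponding minimizer. Then $P(U)$ is orthogonal to all polynomials in $U$ of degree less than $k$, and $\mathbf E[U^kP(U)]=\mathbf EP(U)^2=H_k$.

Fix $0<\lambda<1$ and put
$$
h=\frac AB\lambda^k\varepsilon^{k-1},\qquad y=\lambda U+\frac{3B}{u'(1)}\,\varepsilon,\qquad z=y+hP(U).
$$
Let $\nu$ give mass $1/2$ to each of the points $y\pm hP(U)$. For small $\varepsilon$, $(z,\nu)$ is a configuration on $[-1,1]$, and
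$$
z^j-m_j=jhP(U)y^{j-1}+O(|h|^3),\qquad m_j=y^j+O(h^2).
$$
Thus each component of $\Phi(z,\nu)$ has the form $jhP(U)y^l+O(|h|^3)$ with $l<k$. Orthogonality gives $\mathbf E\Phi(z,\nu)=O(|h|^3)$. By Lemma 4 with $J=[-1,1]$, we can balance the configuration with a mixing weight $t=O(\varepsilon^{3k-3})$.

Apply the map $x\mapsto1+\varepsilon x$ to both parts of the balanced configuration. An affine map turns the components of $\Phi$ into linear combinations of those components, and so it preserves balance. The resulting configuration on $I$ is feasible for small $\varepsilon$, because both expectations of $\psi$ tend to $\mathbf E\chi(\lambda U)\le(1-\lambda)\chi(0)<0$. Denote its first part by $Z$ and the mean of its second part by $Y$.

Let $q_0$ be the Taylor polynomial of $u'$ of degree $k-1$ at 1. Balance implies $\mathbf E[q_0(Y)(Z-Y)]=0$, so the gap is the expectation of
$$
u(Z)-u(Y)-q_0(Y)(Z-Y).
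$$
This quantity is always $O(\varepsilon^2)$. The part that was mixed in therefore contributes $O(t\varepsilon^2)=O(\varepsilon^{3k-1})=o(\varepsilon^{2k})$. On the original part, the quantity equals
$$
A\lambda^k\varepsilon^kU^k\cdot\varepsilon hP(U)-\frac B2\varepsilon^2h^2P(U)^2+o(\varepsilon^{2k}).
$$
Hence, the gap is $\lambda^{2k}\varepsilon^{2k}A^2H_k/(2B)+o(\varepsilon^{2k})$.

It remains to check that cash does not help. Since $\mathbf EU=0$, we have $u'(1)\mathbf E(Y-1)=3B\varepsilon^2+o(\varepsilon^2)$. For small $\varepsilon$ it follows that
$$
\mathbf E\big[u'(Y)(Y-1)\big]\ge u'(1)\,\mathbf E(Y-1)-2B\varepsilon^2>0 .
$$
Thus the concave function $\theta\mapsto\mathbf Eu(Y^\theta)$ is maximal at 0. Apply Lemma 1, let $\varepsilon\to0$, and then let $\lambda\to1$. Q.E.D.

If $\chi\equiv-1$, Chebyshev's theorem on monic polynomials gives $H_k=4^{1-k}$. For $u=\log$ we have $|A|=B=1$, and so
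$$
\Lambda_k\sim\Lambda_k^0\sim2\Big(\frac\varepsilon2\Big)^{2k}.
$$
In particular, the minimax loss of mean-variance rules is asymptotic to $\varepsilon^4/8$.

**Corollary 2.** *Let $u=\log$. For every $\chi$ as in **C2**, the worst-case loss of the MVOP is asymptotic to $\Lambda_2$ as $\varepsilon\to0$.*

**Proof:** For a symmetric $\pi$ and $U\sim\pi$, the minimum that defines $H_2$ equals $\mathbf{Var}(U^2)$. Symmetrizing $\pi$ changes neither this variance nor $\int\chi\,d\pi$. Hence, $H_2=\max_\pi\mathbf{Var}(U^2)$, which is positive because $\chi(0)<0$. The middle term in Eq. 9 equals $\frac12\mathbf{Var}(r^2)+O(\varepsilon^6)$, which is at most $\frac12H_2\varepsilon^4+O(\varepsilon^6)$. Now use Theorem 5. Q.E.D.

Note that the MVOP achieves this without using $\varepsilon$ or $\chi$.

### 5.3. Unbounded Returns

Now let $u=\log$ and drop the range restriction. Fix $k\ge2$, $2\le p\le4$, and $0<\gamma<1$. Consider all random vectors $X$ with the following property:

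**D1.** There is a riskless asset. Each $X_i$ is positive and satisfies $\mathbf E|\log X_i|<\infty$, $\mathbf EX_i^k<\infty$, and $\mathbf E|X_i-1|^p\le\gamma$.

Let $\Lambda_{k,p}^0(\gamma)$ be the minimax loss of $k$-moment rules over these markets. An asset can now lose almost all of its value, and the cash reserve becomes important.

**Theorem 6.** *Under **D1**, the portfolio that holds the fraction $\theta=\gamma^{1-1/p}$ in cash and the rest in an MVOP has loss at most*
$$
\Big(1-\frac1p\Big)\gamma\log\frac1\gamma+37\gamma .
$$
*Moreover, for every fixed $k\ge2$,*
$$
\Lambda_{k,p}^0(\gamma)\sim\Big(1-\frac1p\Big)\gamma\log\frac1\gamma,\qquad\gamma\to0 .
$$

**Proof:** *Upper bound.* Let $Y=1+r$ be the price relative of the MVOP and $Z=1+s$ that of any portfolio. By convexity, $\mathbf E|r|^p\le\gamma$ and $\mathbf E|s|^p\le\gamma$. By Eq. 1, it suffices to bound the expectation of
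$$
\Xi:=\log Z-\log Y^\theta-(1-r)(s-r).
$$

Suppose first that $|r|\le1/2$. From $\log(Z(1-r))\le Z(1-r)-1$ we obtain
$$
\log\frac ZY-(1-r)(s-r)\le-\log(1-r^2)-r^2\le r^4\le|r|^p .
$$
Also, $\log(Y/Y^\theta)\le\theta r/Y^\theta\le\theta|r|$. Thus $\Xi\le|r|^p+\theta|r|$.

Next, suppose that $|r|>1/2$. From $\log Z\le s$ we obtain
$$
\log Z-(1-r)(s-r)\le rs+r-r^2\le|rs|+\tfrac14 .
$$
If $r<0$, then $-\log Y^\theta$ is bounded both by $\log(1/\theta)$ and by $\log(1/Y)$. Weight these bounds by $|r|^p$ and $1-|r|^p\le pY$, respectively. This gives
$$
-\log Y^\theta\le|r|^p\log\frac1\theta+pY\log\frac1Y\le|r|^p\log\frac1\theta+\frac4e .
$$
The resulting bound is trivial for $r>0$. Since $2|r|>1$, we have $|rs|\le4|r|^{p-1}|s|$ and $\frac14+\frac4e\le2\le32|r|^p$.

In both cases, therefore,
$$
\Xi\le|r|^p\log\frac1\theta+4|r|^{p-1}|s|+32|r|^p+\theta|r| .
$$
Hölder's inequality yields $\mathbf E\Xi\le\gamma\log(1/\theta)+36\gamma+\theta\gamma^{1/p}$, which is the stated bound.

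*Lower bound.* Fix $0<\lambda<1$. For small $\gamma$, put $l=\log(1/\gamma)$ and $\mu=\gamma^{1/p}/l$. Consider the configuration
$$
(Z,\nu)=\begin{cases}(1/l,\ \delta_\gamma)&\text{with probability }\lambda\gamma\quad\text{(a crash)},\\(1+\mu,\ \delta_{1+\mu})&\text{otherwise}.\end{cases}
$$
Only the crash contributes to $\mathbf E\Phi$, which is $O(\gamma/l)$. Balance the configuration by Lemma 4 with $J=[1,2]$ and weight $t=O(\gamma/l)$. Afterwards, $\mathbf E|Z-1|^p$ and $\mathbf E\int|x-1|^p\,\nu(dx)$ are at most $\lambda\gamma+\mu^p+t$, which is below $\gamma$ for small $\gamma$.

Lemma 1 thus applies with $I=[\gamma,2]$ and $\psi(x)=|x-1|^p-\gamma$, and all markets with a riskless asset that it uses satisfy **D1**. With $Y=m_1(\nu)$, we get
$$
\Lambda_{k,p}^0(\gamma)\ge\min_{0\le\theta\le1}\mathbf E\log\frac Z{Y^\theta}.
$$

A crash now has probability $c=(1-t)\lambda\gamma$, and in that event $Y^\theta\le\theta+\gamma$. The ordinary state has probability at least $1/2$, and there $\log(Z/Y^\theta)\ge\theta\mu/(1+\mu)\ge\theta\mu/2$. On the part that was mixed in, $\log(Z/Y^\theta)\ge-1$. Hence,
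$$
\mathbf E\log\frac Z{Y^\theta}\ge\frac{\theta\mu}4-c\log\big(l(\theta+\gamma)\big)-t\ge c\log\frac\mu{4cl}-\frac{\gamma\mu}4-t .
$$
The second inequality follows by minimizing $\mu x/4-c\log x$ over $x=\theta+\gamma>0$. The right-hand side is asymptotic to $\lambda(1-1/p)\gamma l$. Let $\lambda\to1$. Q.E.D.

The leading term does not depend on $k$. No fixed number of moments can reveal which of many assets retains some of its value in a rare crash.

## 6. Some Practical Remarks

### 6.1. The Mean-Variance Estimator

The BCRP $w_n^*$ and the MVE $w_n^\star$ are the LOP and the MVOP of the empirical distribution. Corollary 1 therefore applies to every path of positive prices. Let $r_1,\dots,r_n$ be the in-sample returns on the MVE, and let $V_{wn}$ be the final value of the constant re-balanced portfolio $w$. If all $|r_t|<1$, then
$$
0\le\frac1n\log\frac{V_{w_n^*n}}{V_{w_n^\star n}}\le\log\left(1-\frac1n\sum_{t=1}^nr_t^2\right)-\frac1n\sum_{t=1}^n\log(1-r_t^2).
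$$
This bound requires neither stationarity nor $n>N$, and it can be evaluated without computing the BCRP. It gives a distribution-free explanation for the agreement of the average log-returns that Frahm (2020) observes.

### 6.2. Orders of Magnitude

Suppose that the daily return on the MVOP stays within $\pm10\%$ and has a second moment of at most $0.2^2/250$. By Eq. 9, the MVOP then loses less than 2.1 basis points of growth over 250 days, whatever the number of assets and their dependence.

For annual re-balancing, wider ranges are relevant. Table 1 evaluates Theorem 4 for returns between $-30\%$ and $+40\%$.

| $k$ | Every rule loses, in some market, at least | The rule of Theorem 4 loses at most |
|---|---|---|
| 2 | 8.3 | 17.4 |
| 3 | 0.42 | 0.52 |
| 4 | 0.014 | 0.016 |

Table 1: Bounds for $\Lambda_k$ in basis points per period, for $I=[0.7,1.4]$, rounded outward.

## 7. Conclusion

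For long-only portfolios, returns in a compact interval, and continuous concave utility, the worst-case cost of knowing only $k$ moments is the cost of failing to identify one superior asset among many that look alike. With two moments, a fixed quadratic utility function attains this cost exactly. If a riskless asset is always present, cash and a frontier portfolio attain the corresponding minimax value.

For logarithmic utility, the usual quadratic approximation is asymptotically minimax among mean-variance rules when the returns are small and bounded. Higher moments reduce the loss geometrically on a fixed range. They do not change its leading term when only a small absolute moment of order between 2 and 4 is controlled.

These optimality statements concern the worst case over all numbers of assets. They do not identify the best rule for one particular mean vector and covariance matrix. They also take the moments as known, so the estimation risk emphasized by Frahm (2020) remains a separate source of loss.

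## A. Balancing a Configuration

Here, Lemma 4 is proved. Let $\mathcal E$ be the set of all vectors $\mathbf E\Phi(Z,\nu)$ that arise from configurations on $J$. It is convex and contains $\mathbf 0$. We first show that $\mathbf 0$ is an interior point.

Otherwise, there is some $c\ne\mathbf 0$ with $c'\Phi(z,\nu)\ge0$ for all $z\in J$ and all probability measures $\nu$ on $J$. Since $\int\Phi(z,\nu)\,\nu(dz)=\mathbf 0$, the polynomial $z\mapsto c'\Phi(z,\nu)$ vanishes at every atom of $\nu$.

Fix $k+1$ points of $J$ and let $\nu$ be supported on them with positive masses. The polynomial has degree at most $k$, and so it vanishes identically. For $j=1,\dots,k$, its coefficient of $z^j$ is
$$
\sum_{(j_1,\dots,j_l)}c_{j;\,j_1,\dots,j_l}\,m_{j_1}\cdots m_{j_l}=0 .
$$
As the masses vary, $(m_1,\dots,m_k)$ fills an open subset of $\mathbb R^k$, because the Vandermonde matrix is invertible. The monomials in the sum are distinct, and hence all their coefficients vanish. This contradicts $c\ne\mathbf 0$.

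Thus $\mathcal E$ contains a closed ball of radius $1/C$ around $\mathbf 0$ for some $C>0$. Suppose that the given configuration has $e=\mathbf E\Phi(Z,\nu)\ne\mathbf 0$. Choose a configuration on $J$ with $\mathbf E\Phi=-e/(C\|e\|)$ and mix it in with weight
$$
t=\frac{C\|e\|}{1+C\|e\|}\le C\|e\| .
$$
The mixture is balanced. Q.E.D.
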